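Claude

*Autonomous unpublished manuscript*

UDC 519.214

**ON STRONG LAWS OF LARGE NUMBERS FOR UNBOUNDED RANDOM MAPPINGS: WHEN GRAPHS AND SOLUTIONS CAN BE RECOVERED FROM SAMPLES**

# 1 Introduction

The strong LLN (law of large numbers) for random sets is due to Artstein and Vitale (1975) [1] and Artstein and Hart (1981) [2]. Norkin and Wets (2013) [3] extended it to graphs. If a random osc (closed-graph) mapping $S$ is bounded, uniformly in $x$, by an integrable function, then the graphs of its sample averages converge a.s. to the graph of its convexified expectation $ES$. Their purpose was to justify the sample average approximation (SAA) of generalized equations such as

$$0\in ES(x)+N(x),\qquad x\in X, \tag{1}$$

where $N$ is a known osc mapping. They regarded the bounded case as a first step, since the mappings met in variational inequalities and equilibrium problems are usually unbounded and often cone-valued.

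Without the bound, the plain averages can converge to the wrong mapping (Example 3.2). This article takes up the underlying question: when can the graph of $ES$, or a solution of (1), be recovered from an iid sample by *any* method?

The answer depends on the tails of *certificates*. A certificate for a solution $x$ is an integrable random vector $y\in S(\xi,x)$ with $0\in\mathbb Ey+N(x)$. Let $X$ be an uncountable Polish space and let the values of $S$ lie in $\mathbb R^m$. Prior knowledge about tails is expressed by a *tail class* $\mathcal M$: a set of laws on $[0,\infty)$ with finite means, closed under passing to stochastically smaller laws. We prove three results.

1. **An LLN for every random osc mapping** (Theorem 4.1). Attach to each point of the SAA-graph the least empirical value of a superlinear moment of the selections that produce it. These cost functions epi-converge a.s. to their population counterpart. The values of $S$ may be unbounded, nonconvex or empty.

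2. **Solutions** (Theorems 4.4 and 6.1). On a $\sigma$-compact $X$, one regularized SAA is strongly consistent for every $S$ such that (1) has a solution with a certificate in some $L^p$, $p>1$. Away from that solution, only closedness of the graph is assumed. This is sharp. For a Borel, or analytic, tail class $\mathcal M$, consistent methods for all equations with a certificate in $\mathcal M$ exist *if and only if* $X$ is $\sigma$-compact and $\mathcal M$ is a countable union of uniformly integrable sets. In particular, $p=1$ is impossible.

3. **Graphs** (Theorem 5.1). Consider all mappings for which each point of $\operatorname{gph}ES$ is produced by a selection whose normalized length has its law in $\mathcal M$. Their graphs can be recovered *if and only if* $\mathcal M$ is uniformly integrable. Moreover, no method recovers $\operatorname{gph}ES$ for all cone-valued mappings, even if the only values are $\{0\}$ and one fixed ray (Corollary 5.5).

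Thus the hoped-for graphical law for all cone-valued mappings does not exist, however the averages are modified. The goal it was meant to serve, finding a solution, can nevertheless be reached under a single moment condition.

Earlier positive results need either a bound or special structure. Shapiro and Xu (2007) [4], like [3], assume an integrable bound. Le (2026) [5] treats weakly convergent measures and jointly osc, compact-valued mappings under a superlinear envelope condition. Unbounded values are covered for epigraphs with an integrable minorant [6, 7], and by Salim [8] for monotone operators whose expectation and sample averages are maximal. The consistency theorem of Chen, Shapiro and Sun (2019) [9] for two-stage equations uses a unique second-stage solution and an integrable bound. The counterexamples of Tian and Royset [10] concern the plain SAA, whereas ours apply to all methods.

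The tools have known ancestors. The compactness step in Theorem 4.1 is the Young-measure argument of Berliocchi and Lasry [11] and Balder [12], and Lemma 4.5 is a form of Chung's uniform strong law [13]. Topological obstructions to consistency go back to Le Cam and Schwartz [14]. The closest precedent for Theorem 6.1 is due to Dembo and Peres [15], who extended work of Cover [16]: whether a mean vanishes can be decided with finitely many errors under a moment of order $p>1$, but not of order $1$. Lemma 5.3 uses the second-moment method for a hidden path in a tree, as in [17]. Section 6 uses Hurewicz's method for non-$\sigma$-compact sets [18].

All results concern consistency. We make no claims about rates or about the cost of solving the sampled problems.

Section 2 fixes the terminology, and Section 3 recalls the bounded law. Section 4 contains the positive results. Sections 5 and 6 establish the exact conditions for graphs and for solutions.

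# 2 Notation, definitions and preliminaries

## 2.1 Set-valued mappings

We mostly follow [19]. Throughout, $(X,\operatorname{dist})$ is a complete separable metric space. The product $Z=X\times\mathbb R^m$ carries the distance

$$\operatorname{Dist}((x,y),(x',y'))=\operatorname{dist}(x,x')+|y-y'|.$$

We write $\mathbb B$ for the closed unit ball of $\mathbb R^m$, $e$ for a fixed unit vector, and $\|A\|=\sup_{a\in A}|a|$. A mapping $X\rightrightarrows\mathbb R^m$ is *osc* if its graph is closed. Empty values are allowed.

**2.1 Definition** (convergence). *The set $\operatorname{Liminf}A^\nu$ consists of the limits of sequences with $a^\nu\in A^\nu$ for all large $\nu$. The set $\operatorname{Limsup}A^\nu$ consists of such limits along subsequences. We write $A^\nu\to A$ if both equal $A$. Functions* epi-converge *if their epigraphs converge.*

Both limit sets are closed. Epi-convergence of $f^\nu$ to $f$ means that $\liminf f^\nu(z^\nu)\ge f(z)$ whenever $z^\nu\to z$, and that every $z$ is the limit of some $z^\nu$ with $f^\nu(z^\nu)\to f(z)$.

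## 2.2 Random mappings and sampling schemes

Let $\Xi$ be the family of closed subsets of $Z$, with the $\sigma$-algebra generated by the functions $\xi\mapsto\operatorname{Dist}(z,\xi)$. It is a standard Borel space [18, §12.C]. Put $S(\xi,x)=\{y\mid(x,y)\in\xi\}$. A *random osc mapping* is then just a law $P$ on $\Xi$. The sample $\xi_1,\xi_2,\dots$ is iid with law $P$, and

$$S^\nu(x)=\nu^{-1}\sum_{i=1}^\nu S(\xi_i,x).$$

**2.2 Definition** (selections and expectation). *A* selection at $x$ *is an integrable random vector $y$, defined on some probability space together with $\xi\sim P$, such that $y\in S(\xi,x)$ a.s. The set of their means is $ES(x)$. The solution set of (1) is denoted by $\operatorname{Sol}$.*

Every selection can be realized as $y(\xi,u)$, with $u$ uniform on $[0,1]$ and independent of $\xi$ [20, Theorem 6.10]. So $ES(x)$ is Aumann's integral over $\Xi\times[0,1]$. It is convex, and in the integrably bounded case it is the set $\mathbb E\operatorname{con}S(\xi,x)$ of [3].

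**2.3 Definition** (schemes). *A* point scheme *is a sequence of universally measurable maps $x^\nu:\Xi^\nu\to X$. A* set scheme *assigns to each $(\xi_1,\dots,\xi_\nu)$ a subset of $Z$, or of $X$, whose distance to each fixed point is universally measurable. A scheme converges* in probability *if every subsequence has a further subsequence that converges a.s. to the stated limit.*

A scheme sees the whole sampled graphs, but it does not know $P$. The schemes of Section 4 arise from Borel sets by projection and minimization. They therefore meet the measurability requirement, with a suitable choice of minimizers [21, Propositions 7.47 and 7.50].

## 2.3 Tail classes

A *gauge* is a convex function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(t)/t\to\infty$. Both $\varphi(t)$ and $\varphi(t)/t$ are then nondecreasing. A set of laws on $[0,\infty)$ is *UI* (uniformly integrable) if $\sup_\mu\int_{t>T}t\,d\mu\to0$ as $T\to\infty$. It is *$\sigma$-UI* if it is a countable union of UI sets.

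**2.4 Definition** (tail class). *A law $\mu'$ is* dominated *by $\mu$ if $\mu'((t,\infty))\le\mu((t,\infty))$ for all $t\ge0$. A* tail class *is a nonempty set $\mathcal M$ of laws on $[0,\infty)$ with finite means that contains every law dominated by one of its members.*

For $p>1$, the laws with $p$-th moment at most a given constant form a UI class. The laws with finite $p$-th moment form a class that is $\sigma$-UI but not UI.

For a finite measure $\lambda$ on $(0,\infty]$, let $|\lambda|$ be its mass and $\operatorname{mom}\lambda=\int t\,d\lambda$. If $|\lambda|\le1$, let $\hat\lambda$ be the law obtained by putting the missing mass at $0$. For $\lambda$ with finite support in $(0,\infty)$, write $\lambda\prec\mu$ if

$$\lambda([t,\infty))<\mu((t,\infty))\quad\text{for every atom } t \text{ of }\lambda .$$

This implies that $\mu$ dominates $\hat\lambda$. For fixed $\lambda$, it is an open condition on $\mu$ in the weak topology.

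**2.5 Lemma** (gauges and thin layers).

(a) *If $\mathcal M_1,\mathcal M_2,\dots$ are UI, there is a gauge $\varphi$ such that $\sup_{\mu\in\mathcal M_k}\int\varphi(st)\,d\mu(t)<\infty$ for all $k$ and all $s>0$.*

(b) *If a set $\mathcal A$ of laws is not UI, there is $\gamma(\mathcal A)>0$ with the following property. For all $\alpha\in(0,\gamma(\mathcal A)]$ and $\eta>0$, there are $\mu\in\mathcal A$ and $\lambda\prec\mu$ with $|\lambda|<\eta$ and $\operatorname{mom}\lambda=\alpha$.*

**Proof.** (a) We may assume that the $\mathcal M_k$ increase. Choose $t_j\ge j$ such that $\int(jt-t_j)^+d\mu\le2^{-j}$ for all $\mu\in\mathcal M_j$, and put $\varphi(t)=\sum_j(t-t_j)^+$. For $\mu\in\mathcal M_k$, the terms with $j\ge\max\{k,s\}$ contribute at most $1$ to $\int\varphi(st)\,d\mu$. The remaining terms are bounded because the means are bounded on $\mathcal M_k$.

(b) Choose $\gamma>0$ such that, for every $k$, some $\mu\in\mathcal A$ has $\int_{t>2^k}t\,d\mu>4\gamma$. Put the mass $\frac12\mu((2^j,2^{j+1}])$ at the point $2^j$, for $k\le j\le l$. This measure is $\prec\mu$, and its moment exceeds $\gamma$ when $l$ is large. Scale it down to have moment $\alpha$. Its mass is then at most $\alpha2^{-k}$, which is less than $\eta$ for large $k$. □

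By (a), the class of all laws with finite mean is not $\sigma$-UI, since every gauge has infinite integral under some such law.

# 3 The LLN for bounded random mappings

For comparison, we recall the known result in the present notation.

**3.1 Theorem** (graphical LLN: bounded case, [3, Theorem 4.1]). *Let $X$ be a closed subset of a separable Banach space. Suppose that $S$ has nonempty values and $\sup_x\|S(\xi,x)\|\le\kappa(\xi)$ with $\mathbb E\kappa<\infty$. Then $ES$ is osc and $\operatorname{gph}S^\nu\to\operatorname{gph}ES$ a.s.*

For the plain averages, bounds on the moments at each separate $x$ cannot replace $\kappa$.

**3.2 Example** (failure of the plain SAA). *Let $X=[0,1]$ and let $\zeta$ be uniform on $[0,1]$. Let $S$ be the subgradient mapping of $x\mapsto|x-\zeta|^{2/3}$:*

$$S(\zeta,x)=\begin{cases}\{\tfrac23\operatorname{sgn}(x-\zeta)\,|x-\zeta|^{-1/3}\},&x\ne\zeta,\\ \mathbb R,&x=\zeta.\end{cases}$$

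*Then $ES(x)=\{x^{2/3}-(1-x)^{2/3}\}$, which vanishes only at $1/2$, and*

$$\mathbb E\|S(\zeta,x)\|^2=\tfrac43\big(x^{1/3}+(1-x)^{1/3}\big)<3\quad\text{for all }x.$$

*Yet a.s. $\operatorname{gph}S^\nu\to[0,1]\times\mathbb R$, and the solution sets of $0\in S^\nu(x)$ converge to $[0,1]$.*

**Detail.** We have $S^\nu(\zeta_i)=\mathbb R$ for $i\le\nu$, and the points $\zeta_i$ are a.s. dense. □

# 4 A strong LLN for random mappings: Unbounded case

Fix a gauge $\varphi$. For $(x,b)\in Z$ define the *costs*

$$c(x,b)=\inf\big\{\mathbb E\varphi(|y|)\ \big|\ y\text{ is a selection at }x,\ \mathbb Ey=b\big\},$$

$$c^\nu(x,b)=\inf\Big\{\frac1\nu\sum_{i=1}^\nu\varphi(|y_i|)\ \Big|\ y_i\in S(\xi_i,x),\ \frac1\nu\sum_{i=1}^\nu y_i=b\Big\},$$

with $\inf\emptyset=\infty$. The second infimum is attained when it is finite. Note that $\{c^\nu<\infty\}=\operatorname{gph}S^\nu$ and $\{c<\infty\}\subset\operatorname{gph}ES$.

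**4.1 Theorem** (a.s.-LLN for the costs). *For every random osc mapping and every gauge, $c^\nu$ epi-converges to $c$ on $X\times\mathbb R^m$ a.s.*

**Proof.** We show that $\operatorname{Limsup}\operatorname{epi}c^\nu\subset\operatorname{epi}c$. The other inclusion is Lemma 4.2 below.

Let $\mathcal L$ be the set of $1$-Lipschitz functions $\ell:Z\to[0,1]$, with the topology of pointwise convergence. Since $Z$ is separable, $\mathcal L$ is compact and metrizable. The evaluation $(\ell,z)\mapsto\ell(z)$ is jointly continuous. The injective Borel map

$$\xi\mapsto\ell_\xi=\min\{1,\operatorname{Dist}(\cdot,\xi)\}$$

identifies $\Xi$ with a Borel subset of $\mathcal L$. Apply the scalar LLN to a countable dense subset of $C(\mathcal L)$. It shows that the empirical laws of the $\xi_i$ converge weakly to $P$ on $\mathcal L$, a.s. Fix a sample path on which they do.

Suppose that, along a subsequence, $(x^\nu,b^\nu,t^\nu)\to(x,b,t)$ and $c^\nu(x^\nu,b^\nu)\le t^\nu$. Take vectors $y_i^\nu$ that attain $c^\nu(x^\nu,b^\nu)$. Let $\pi^\nu$ be the empirical law of the pairs $(\xi_i,y_i^\nu)$, $i\le\nu$, on $\mathcal L\times\mathbb R^m$.

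The integrals $\int\varphi(|y|)\,d\pi^\nu$ are bounded. Hence the $\pi^\nu$ are tight, and $|y|$ is uniformly integrable under them. Along a further subsequence they converge weakly to the law of a pair $(\xi,y)$, which satisfies

$$\xi\sim P,\qquad\mathbb Ey=b,\qquad\mathbb E\varphi(|y|)\le t .$$

Since $(x^\nu,y_i^\nu)\in\xi_i$, we also have

$$\mathbb E\,\ell_\xi(x,y)=\lim_\nu\frac1\nu\sum_{i=1}^\nu\ell_{\xi_i}(x,y_i^\nu)\le\lim_\nu\operatorname{dist}(x,x^\nu)=0 .$$

The set $\xi$ is closed, so $(x,y)\in\xi$ a.s. Thus $y$ is a selection at $x$, and $c(x,b)\le t$. □

**4.2 Lemma** (Liminf inclusion). *Almost surely, $\operatorname{epi}c\subset\operatorname{Liminf}\operatorname{epi}c^\nu$.*

**Proof.** The inner limit is closed. As in [3, Lemma 4.2], it therefore suffices to treat each point of a countable dense subset of $\{(x,b,t)\mid c(x,b)<t\}$.

For such a point, take a selection $y(\xi,u)$ at $x$ with mean $b$ and $\mathbb E\varphi(|y|)<t$. Let the $u_i$ be iid uniform and independent of the sample, and put $b^\nu=\nu^{-1}\sum_{i\le\nu}y(\xi_i,u_i)$. By the classical LLN, a.s. $b^\nu\to b$ and $c^\nu(x,b^\nu)<t$ for large $\nu$. By Fubini's theorem, such a sequence $b^\nu$ exists for almost every sample path. □

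A graphical law follows by discarding the points of $\operatorname{gph}S^\nu$ that cost too much.

**4.3 Corollary** (graphical LLN under a budget). *Let $\beta:Z\to\mathbb R$ be continuous, and put $G^\nu=\{c^\nu\le\beta\}$. Then a.s.*

$$\operatorname{cl}\{c<\beta\}\subset\operatorname{Liminf}G^\nu\subset\operatorname{Limsup}G^\nu\subset\{c\le\beta\}\subset\operatorname{gph}ES. \tag{2}$$

*If $\{c<\beta\}$ is dense in $\operatorname{gph}ES$, then $ES$ is osc and $G^\nu\to\operatorname{gph}ES$ a.s.*

**Proof.** The first and third inclusions are the two halves of epi-convergence, combined with the continuity of $\beta$. Under the density assumption, all the sets in (2) coincide. □

Theorem 3.1 is a special case. Choose $\varphi$ and a constant $\beta$ with $\mathbb E\varphi(\kappa)<\beta$; then a.s. $G^\nu=\operatorname{gph}S^\nu$ for large $\nu$. In Example 3.2, the choice $\varphi(t)=t^2$, $\beta=3$ gives the correct limit.

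To find a solution, no budget has to be known, because the cost can be minimized instead. Let $\varepsilon_\nu\to0$ be the sequence of Lemma 4.5 below, which depends only on $\varphi$. For $\varphi(t)=t^2$ one may take $\varepsilon_\nu=\nu^{-1/3}$. Let $\theta:X\to[0,\infty]$ have compact level sets $\{\theta\le t\}$, $t<\infty$. The *regularized SAA* is the program

$$\begin{aligned}&\text{minimize}&&\theta(x)+\frac1\nu\sum_{i=1}^\nu\varphi(|y_i|)\\&\text{subject to}&&y_i\in S(\xi_i,x)\ \ (i\le\nu),\qquad0\in\frac1\nu\sum_{i=1}^\nu y_i+N(x)+\varepsilon_\nu\mathbb B .\end{aligned}\tag{3}$$

Put

$$g(x)=\inf\{c(x,b)\mid0\in b+N(x)\},\qquad g^\nu(x)=\inf\{c^\nu(x,b)\mid0\in b+N(x)+\varepsilon_\nu\mathbb B\}.$$

Thus $g(x)$ is finite exactly when $x$ solves (1) with a certificate $y$ such that $\mathbb E\varphi(|y|)<\infty$.

**4.4 Theorem** (consistency of the regularized SAA). *Let $S$ be any random osc mapping and $N$ any osc mapping.*

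(a) *The optimal values of (3) converge a.s. to $v=\inf(\theta+g)\in[0,\infty]$. If $v<\infty$, then a.s. (3) has optimal solutions for large $\nu$, every sequence $x^\nu$ of their $x$-components is relatively compact, and its cluster points minimize $\theta+g$. In particular, $\operatorname{dist}(x^\nu,\operatorname{Sol})\to0$.*

(b) *If $g<\rho$ on $\operatorname{Sol}$ for a real number $\rho$, then $\{g^\nu\le\rho\}\to\operatorname{Sol}$ a.s.*

**Proof.** We first show that a.s., along every subsequence,

$$x^\nu\to x\quad\Longrightarrow\quad\liminf g^\nu(x^\nu)\ge g(x). \tag{4}$$

We may assume that $g^\nu(x^\nu)$ has a finite limit. Choose $b^\nu$ that attains it to within $1/\nu$. Jensen's inequality gives $\varphi(|b^\nu|)\le c^\nu(x^\nu,b^\nu)$, so the $b^\nu$ have a cluster point $b$. Since $N$ is osc, $0\in b+N(x)$. Theorem 4.1 now gives (4).

Next, for each fixed $x$,

$$\limsup g^\nu(x)\le g(x)\quad\text{a.s.} \tag{5}$$

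Indeed, take a certificate $y(\xi,u)$ of finite cost, and put $y_i=y(\xi_i,u_i)$ as in Lemma 4.2. By Lemma 4.5, $(x,y_1,\dots,y_\nu)$ satisfies the constraints of (3) for large $\nu$. Its empirical cost tends to $\mathbb E\varphi(|y|)$. Using a sequence of certificates whose costs tend to $g(x)$, we obtain (5).

(a) Let $v^\nu$ be the optimal value of (3). Applying (5) along a minimizing sequence for $\theta+g$ gives $\limsup v^\nu\le v$. The feasible set of (3) is closed and the objective has compact level sets, so $v^\nu$ is attained when it is finite.

Along any subsequence on which $v^\nu$ tends to a finite $v'$, the optimal $x^\nu$ eventually stay in one level set of $\theta$. By (4) and the lower semicontinuity of $\theta$, each cluster point $x$ satisfies $v\le\theta(x)+g(x)\le v'$. This proves (a).

(b) By (4), the outer limit lies in $\{g\le\rho\}\subset\operatorname{Sol}$. By (5), the inner limit contains a countable dense subset of $\operatorname{Sol}$, and hence all of it. □

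**4.5 Lemma** (a universal tolerance). *For every gauge $\varphi$ there is a sequence $\varepsilon_\nu\to0$ with the following property. If $y,y_1,y_2,\dots$ are iid in $\mathbb R^m$ and $\mathbb E\varphi(|y|)<\infty$, then their averages $\bar y_\nu$ satisfy $|\bar y_\nu-\mathbb Ey|\le\varepsilon_\nu$ for all large $\nu$, a.s.*

**Proof.** Let $\rho=\mathbb E\varphi(|y|)$ and $t=n^{1/4}$, with $n$ so large that $\varphi(t)>0$. Split $y$ according to whether $|y|\le t$. A variance bound for the first part, and $\mathbb E|y|1_{\{|y|>t\}}\le\rho t/\varphi(t)$ for the second, give

$$\mathbb E|\bar y_n-\mathbb Ey|\le(1+\rho)q_n,\qquad q_n=n^{-1/4}+\frac{2n^{1/4}}{\varphi(n^{1/4})}\to0 .$$

Choose $n_1<n_2<\cdots$ with $q_{n_k}\le4^{-k}$. Put $\varepsilon_\nu=2^{-k}$ for $n_k\le\nu<n_{k+1}$, and $\varepsilon_\nu=1$ for $\nu<n_1$. The averages form a reverse martingale, so Doob's inequality gives

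$$\operatorname{Prob}\Big\{\sup_{\nu\ge n_k}|\bar y_\nu-\mathbb Ey|>2^{-k}\Big\}\le(1+\rho)2^{-k}.$$

The Borel–Cantelli lemma completes the proof. □

The choice $\varepsilon_\nu=\nu^{-1/3}$ for $\varphi(t)=t^2$ is justified by the law of the iterated logarithm. The single gauge $t\log(1+t)$ serves for certificates in every $L^p$, $p>1$.

**4.6 Example** (two-stage equilibrium problems). *Let $\zeta$ be a random vector. We seek $x\in\mathbb R^n$ and a second-stage decision $w\in\mathbb R^k$, which depends on $\zeta$ and may be randomized, such that*

$$0\in\mathbb EF(\zeta,x,w)+\Gamma(x),\qquad0\in H(\zeta,x,w)\ \text{ a.s.}$$

*Assume that $F$ is Borel and continuous in $(x,w)$, that $H$ has a Borel graph and is osc in $(x,w)$, and that $\Gamma$ is osc. Assume also that $w$ and $F(\zeta,x,w)$ are square integrable for at least one solution. Minimize*

$$|x|^2+\frac1\nu\sum_{i=1}^\nu\big(|w_i|^2+|F(\zeta_i,x,w_i)|^2\big)$$

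*subject to $0\in H(\zeta_i,x,w_i)$ for $i\le\nu$ and $0\in\nu^{-1}\sum_iF(\zeta_i,x,w_i)+\Gamma(x)+\nu^{-1/3}\mathbb B$. Then a.s. minimizers exist for large $\nu$, their $x$-components are bounded, and every cluster point of these is a first-stage solution.*

**Detail.** Apply Theorem 4.4(a) with

$$S(\zeta,x)=\{(F(\zeta,x,w),w)\mid0\in H(\zeta,x,w)\},\qquad N(x)=\Gamma(x)\times\mathbb R^k.$$

Keeping $w$ as a coordinate makes the graph of $S(\zeta,\cdot)$ closed. No monotonicity, uniqueness, relatively complete recourse or constraint qualification is used. □

# 5 Recovery of graphs: The exact condition

For a tail class $\mathcal M$, let $\mathcal P(\mathcal M)$ be the set of laws $P$ with the following property. Whenever $b\in ES(x)$, there is a selection $y$ at $x$ with mean $b$ such that the law of $|y|/\max\{1,|b|\}$ belongs to $\mathcal M$. The normalization allows $ES$ to have unbounded values.

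**5.1 Theorem** (graphs and solution sets). *Let $X$ be uncountable and let $\mathcal M$ be a tail class. The following are equivalent:*

(a) *$\mathcal M$ is uniformly integrable;*

(b) *some set scheme converges a.s. to $\operatorname{cl}\operatorname{gph}ES$ for every $P\in\mathcal P(\mathcal M)$;*

(c) *for each $b\in\mathbb R^m$, some set scheme converges a.s. to $\operatorname{cl}\{x\mid b\in ES(x)\}$ for every $P\in\mathcal P(\mathcal M)$.*

*The equivalence also holds with convergence in probability. It persists if $\mathcal P(\mathcal M)$ is reduced to the mappings with nonempty compact convex values for which the law of $\|S(\xi,x)\|$ belongs to $\mathcal M$ at every $x$.*

**Proof of sufficiency.** Assume (a), take $\varphi$ from Lemma 2.5(a), and put

$$\beta(b)=1+\sup_{\mu\in\mathcal M}\int\varphi\big(\max\{1,|b|\}\,t\big)\,d\mu(t).$$

This function is finite and convex, hence continuous. For $P\in\mathcal P(\mathcal M)$ we have $c(x,b)<\beta(b)$ on $\operatorname{gph}ES$. So Corollary 4.3 gives (b). Theorem 4.4(b), with $N\equiv\{-b\}$ and $\rho=\beta(b)$, gives (c). □

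Necessity rests on two lemmas and a proposition. For laws, $\|P-P'\|=\sup_A|P(A)-P'(A)|$ is the total variation distance, and $P^\nu$ is the $\nu$-fold product.

**5.2 Lemma** (diagonal limit). *Let $1=\nu_0<\nu_1<\cdots$, and put $\eta_r=2^{-r}/\nu_{r-1}$. Suppose that laws $P_0,P_1,\dots$ and universally measurable sets $A_r\subset\Xi^{\nu_r}$ satisfy*

$$\|P_r-P_{r-1}\|\le\eta_r,\qquad P_r^{\nu_r}(A_r)\le2^{-r}\qquad(r\ge1).$$

*Then $P_r$ converges in total variation to a law $P$, and under $P$ a.s. only finitely many of the $A_r$ occur.*

**Proof.** The sequence is Cauchy, and $\|P-P_r\|\le2^{-r}/\nu_r$. Hence

$$P^{\nu_r}(A_r)\le2^{-r}+\nu_r\|P-P_r\|\le2^{1-r},$$

and the Borel–Cantelli lemma applies. □

Note that $\sum_r\eta_r\le1$, and that $\eta_r$ is known before $P_r$ is chosen.

We now hide a point in a random closed set. An uncountable Polish space contains a compact set $K$ homeomorphic to $\{0,1\}^{\mathbb N}$. We identify the two, and write $dz$ for the fair-coin measure on $K$.

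A *coloring* $\omega$ declares each binary word of length $j^2$, $j\ge1$, to be *kept* or *deleted*. It determines the closed set

$$F(\omega)=\{x\in K\mid\text{for every } j,\text{ the prefix of } x\text{ of length } j^2\text{ is kept}\}.$$

Under the law $Q$, words are kept independently with probability $1/2$. For $z\in K$ and $J\in\mathbb N\cup\{\infty\}$, the law $Q_{z,J}$ is the same, except that the prefixes of $z$ of lengths $j^2$, $j\le J$, are always kept. Clearly,

$$Q_{z,J}\{x\in F\}=\begin{cases}1,&J=\infty\text{ and }x=z,\\0,&\text{otherwise.}\end{cases}\tag{6}$$

**5.3 Lemma** (hidden point). *For every $n$, the mixtures $\int Q_{z,J}^n\,dz$ converge in total variation to $\int Q_{z,\infty}^n\,dz$ as $J\to\infty$.*

**Proof.** For finite $J$, the density $L_{z,J}$ of $Q_{z,J}^n$ with respect to $Q^n$ equals $2^{nJ}$ if all $n$ colorings keep the first $J$ designated prefixes of $z$. Otherwise it equals $0$.

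Suppose that $z$ and $z'$ share exactly $j$ of these $J$ prefixes. By independence, $\int L_{z,J}L_{z',J}\,dQ^n=2^{nj}$. For independent $z$ and $z'$, the probability of sharing at least $j$ of them is $2^{-j^2}$. Therefore $L_J=\int L_{z,J}\,dz$ satisfies

$$\int L_J^2\,dQ^n\le\sum_{j\ge0}2^{nj-j^2}<\infty,$$

with a bound that does not depend on $J$.

Let $\mathcal F_J$ be generated by the colors of the words of length at most $J^2$. On $\mathcal F_J$, the function $L_J$ is also the density of $\int Q^n_{z,\infty}\,dz$. So $(L_J)$ is a martingale bounded in $L^2$, and it converges in $L^1$ to some $L$. The measure $L\,dQ^n$ agrees with $\int Q^n_{z,\infty}\,dz$ on every $\mathcal F_J$, hence everywhere. Convergence of densities in $L^1$ is convergence in total variation. □

For $h\in(0,\infty]$ and a coloring $\omega$, define the osc mapping

$$S_{h,\omega}(x)=\begin{cases}\{te\mid t\in\mathbb R,\ 0\le t\le h\},&x\in F(\omega),\\\{0\},&x\notin F(\omega).\end{cases}$$

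Fix $\alpha>0$ and measures $\lambda_k$ on $(0,\infty]$ such that

$$|\lambda_k|\to0,\qquad\operatorname{mom}\lambda_k\ge\alpha. \tag{7}$$

The *layer* $(k,z,J)$ is the image of $\lambda_k\otimes Q_{z,J}$ under $(h,\omega)\mapsto\operatorname{gph}S_{h,\omega}$. We consider laws that are sums of layers with distinct $k$, with the remaining mass placed on the mapping $S\equiv\{0\}$.

- Such a law is *null* if all its layers have $J<\infty$. By (6), $S(\xi,x)=\{0\}$ a.s. for each $x$, so $ES\equiv\{0\}$.
- It is *planted* if exactly one layer $(k,z,J)$ has $J=\infty$. Then $\alpha e\in ES(z)$, while $S(\xi,x)=\{0\}$ a.s. for each $x\ne z$.

**5.4 Proposition** (missed points or false points). *Let $G^\nu\subset Z$ be a set scheme, and put $D_\nu=\inf_{z\in K}\operatorname{Dist}((z,\alpha e),G^\nu)$. Suppose that $D_\nu\to0$ in probability under every planted law. Then there are a null law and a deterministic subsequence $\nu_r$ such that $D_{\nu_r}\to0$ a.s. under that law.*

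**Proof.** Let $P_0$ be concentrated on $S\equiv\{0\}$. Suppose that $\nu_{r-1}$ and a null law $P_{r-1}$ with finitely many layers have been chosen. Pick an unused $k$ with $|\lambda_k|\le\eta_r$. Let $P_{z,J}$ be obtained from $P_{r-1}$ by adding the layer $(k,z,J)$. There is enough remaining mass, because $\sum_r\eta_r\le1$.

Each $P_{z,\infty}$ is planted. By dominated convergence,[^1] there is $\nu_r>\nu_{r-1}$ such that $A_r=\{D_{\nu_r}>1/r\}$ satisfies

$$\int P_{z,\infty}^{\nu_r}(A_r)\,dz<2^{-r}. \tag{8}$$

A sample of size $\nu_r$ from $P_{z,J}$ can be generated as a fixed function of two independent inputs. One consists of $\nu_r$ independent colorings with law $Q_{z,J}$. The other has a law that does not depend on $(z,J)$. By Lemma 5.3, inequality (8) therefore remains true with some finite $J$ in place of $\infty$.

Choose $z$ with $P^{\nu_r}_{z,J}(A_r)<2^{-r}$, and put $P_r=P_{z,J}$. This law is null, and $\|P_r-P_{r-1}\|\le\eta_r$. The limit $P$ is made of all the chosen layers, so it is null as well. Lemma 5.2 gives the conclusion. □

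[^1]: The integrands are universally measurable in $z$; see [21, Proposition 7.46].

**Proof of necessity in Theorem 5.1.** Suppose that $\mathcal M$ is not UI. Lemma 2.5(b) gives finitely supported measures $\lambda_k$ on $(0,\infty)$ that satisfy (7) and have $\hat\lambda_k\in\mathcal M$.

Under a null or planted law, the values of $S$ are compact segments. The law of $\|S(\xi,x)\|$ is either concentrated at $0$ or equal to some $\hat\lambda_k$. So all these laws belong to the reduced class, which is contained in $\mathcal P(\mathcal M)$.

A scheme that satisfies (b) in probability meets the hypothesis of Proposition 5.4. Under the resulting null law, the outer limit of $G^\nu$ along any subsequence of $(\nu_r)$ meets the compact set $K\times\{\alpha e\}$, a.s. But $\operatorname{gph}ES=X\times\{0\}$, a contradiction.

If sets $C^\nu\subset X$ satisfy (c) in probability for $b=\alpha e$, apply the same argument to $G^\nu=C^\nu\times\{\alpha e\}$. □

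**5.5 Corollary** (cones and nonintegrable bounds). *Let $X$ be uncountable. No set scheme converges in probability to $\operatorname{cl}\operatorname{gph}ES$ throughout either of the following classes of random osc mappings:*

(a) *those whose only values are $\{0\}$ and the ray $\mathbb R_+e$;*

(b) *those with nonempty compact convex values for which the law of $\sup_x\|S(\xi,x)\|$ is dominated by $\mu_0$, where $\mu_0$ is any given law on $[0,\infty)$ with infinite mean.*

**Proof.** Use Proposition 5.4 as above. For (a), let $\lambda_k$ put the mass $2^{-k}$ at $h=\infty$. For (b), let the $\lambda_k$ be the restrictions of $\mu_0$ to disjoint bounded intervals in $(0,\infty)$, each with moment at least $1$. □

Part (b) shows that, among conditions on the law of the uniform bound alone, the one in Theorem 3.1 cannot be weakened for any method.

For cone-valued mappings, two successive limits do suffice. Truncating selections shows that $\{c<\infty\}$ is dense in $\operatorname{gph}ES$. By (2), the inner and the outer limit of $\{c^\nu\le\rho\}$ both tend to $\operatorname{cl}\operatorname{gph}ES$ as $\rho\to\infty$. Part (a) shows that no data-driven choice of $\rho$ can merge the two limits into one for all such mappings.

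# 6 Recovery of a solution: The exact condition

We say that a certificate $y$ is *in $\mathcal M$* if the law of $|y|$ is. Sets of laws carry the weak topology. A nonempty set is *analytic* if it is a continuous image of a Polish space. Every Borel set is analytic.

**6.1 Theorem** (one solution). *Let $X$ be infinite and let $\mathcal M$ be an analytic tail class. The following are equivalent:*

(a) *$X$ is $\sigma$-compact and $\mathcal M$ is $\sigma$-UI;*

(b) *for each osc $N$, some point scheme satisfies $\operatorname{dist}(x^\nu,\operatorname{Sol})\to0$ a.s. for every $P$ such that (1) has a solution with a certificate in $\mathcal M$;*

(c) *for each $b\in\mathbb R^m$, some point scheme converges in probability to the solution of $b\in ES(x)$ whenever $S$ has nonempty compact convex values, the solution exists and is unique, and it has a certificate in $\mathcal M$.*

**Proof.** Assume (a). Write $X$ as an increasing union of compact sets $X_k$, and put $\theta(x)=\min\{k\mid x\in X_k\}$. Take $\varphi$ from Lemma 2.5(a). Theorem 4.4(a) then gives (b). Taking $N\equiv\{-b\}$ shows that (b) implies (c). The next two lemmas show that (c) implies (a). □

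**6.2 Lemma** (necessity of the tail condition). *Let $X$ be infinite, and let $\mathcal M$ be an analytic tail class that is not $\sigma$-UI. Then (c) fails, already for continuous single-valued mappings that are integrable at every $x$.*

**Proof.** Write $\mathcal M=\psi(W)$, where $W$ is a complete separable metric space and $\psi$ is continuous. Remove from $W$ all open sets whose image is $\sigma$-UI, and call the remainder $W_0$. By the Lindelöf property, the removed part has a $\sigma$-UI image. Hence $W_0$ is nonempty and closed, and no nonempty relatively open $V\subset W_0$ has a UI image. For such $V$, let $\gamma(V)$ be the constant of Lemma 2.5(b) for $\psi(V)$. Put

$$V_1=W_0,\qquad\alpha=\alpha_1=\gamma(V_1)/2,\qquad b=\alpha e .$$

Since $X$ is infinite, it contains pairwise disjoint open balls $U_0,U_1,\dots$, with centers $p_j$ and radii $\rho_j$. Put $\tau_j(x)=(1-\operatorname{dist}(x,p_j)/\rho_j)^+$.

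Measures $\Lambda_0,\Lambda_1,\dots$ on $(0,\infty)$ of total mass at most $1$ define a law as follows. The mapping $x\mapsto\{h\tau_j(x)e\}$ has weight $\Lambda_j(dh)$, and $S\equiv\{0\}$ has the remaining weight. Suppose that $\operatorname{mom}\Lambda_j\le\alpha$ for all $j$, with equality for exactly one $j$. Then that $p_j$ is the unique solution of $b\in ES(x)$, and the length of its certificate has law $\hat\Lambda_j$.

Suppose that a scheme satisfies (c) for such laws. We shall let $\operatorname{mom}\Lambda_0$ increase to $\alpha$, while at each finite stage a different point is the solution. Start with all $\Lambda_j=0$. Before stage $r$ we have a nonempty relatively open set $V_r\subset W_0$ and a deficit

$$\alpha_r=\alpha-\operatorname{mom}\Lambda_0\in(0,2^{-r}\gamma(V_r)].$$

By Lemma 2.5(b), there are $w\in V_r$ and $\lambda_r\prec\psi(w)$ with $|\lambda_r|<\eta_r/3$ and $\operatorname{mom}\lambda_r=2^r\alpha_r$. The relation $\prec$ is open. So $w$ has a relatively open neighborhood $V_{r+1}$, of diameter at most $1/r$ and with closure in $V_r$, such that

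$$\lambda_r\prec\psi(w')\quad\text{for all }w'\in V_{r+1}. \tag{9}$$

Put $\alpha_{r+1}=\min\{\alpha_r/2,\ 2^{-r-1}\gamma(V_{r+1})\}$, and make three changes.

1. Add $2^{-r}(1-\alpha_{r+1}/\alpha_r)\lambda_r$ to $\Lambda_0$. The deficit becomes $\alpha_{r+1}$.
2. Apply Lemma 2.5(b) to $\psi(V_1)$ to choose $\Lambda_r$ with $|\Lambda_r|<\eta_r/3$, $\operatorname{mom}\Lambda_r=\alpha$ and $\hat\Lambda_r\in\mathcal M$.
3. If $r\ge2$, multiply $\Lambda_{r-1}$ by $1-\eta_r/3$.

The resulting law $P_r$ satisfies $\|P_r-P_{r-1}\|\le\eta_r$. Its unique solution is $p_r$, with a certificate in $\mathcal M$. So we can choose $\nu_r>\nu_{r-1}$ such that $A_r=\{x^{\nu_r}\notin U_r\}$ has probability at most $2^{-r}$ under $P_r$.

Under the limit law $P$, we have $\operatorname{mom}\Lambda_0=\alpha$ and $\operatorname{mom}\Lambda_j<\alpha$ for $j\ge1$. The unique solution is therefore $p_0$. By completeness, the sets $V_r$ have a common point $w_*$. Put $\mu=\psi(w_*)\in\mathcal M$. By (9), for all $t\ge0$,

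$$\Lambda_0((t,\infty))\le\sum_{r\ge1}2^{-r}\lambda_r((t,\infty))\le\mu((t,\infty)).$$

So the certificate of $p_0$ is in $\mathcal M$. However, Lemma 5.2 shows that a.s. $x^{\nu_r}\in U_r$, and hence $x^{\nu_r}\notin U_0$, for all large $r$. This contradicts (c). □

**6.3 Lemma** (necessity of $\sigma$-compactness). *If $X$ is not $\sigma$-compact, then (c) fails for every tail class, already for $b=0$ and mappings with $\|S\|\le1$.*

**Proof.** By Hurewicz's theorem [18, Theorem 7.10], a Polish space that is not $\sigma$-compact contains a closed set $Y$ homeomorphic to $\mathbb N^{\mathbb N}$. We identify the two, with $\mathbb N=\{1,2,\dots\}$. Write $[s]$ for the set of sequences that begin with the word $s$, and $sn$ for the word $s$ followed by $n$. Put

$$d_k=(k,1,1,\dots)\quad(k\ge2),\qquad O_*=Y\setminus\big([1]\cup\{d_2,d_3,\dots\}\big).$$

The set $O_*$ is relatively open in $Y$.

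For a relatively open $O\subset Y$, let $S_O$ equal $[0,1]e$ on $Y\setminus O$ and $\{e\}$ elsewhere. This mapping is osc. If a law is carried by countably many of the $S_O$, the solutions of $0\in ES(x)$ are the points of $Y$ that lie in no $O$ of positive mass. Each has the certificate $y=0$, which is in every tail class.

Suppose that a scheme satisfies (c) for these laws. Let $s_0$ be the word $(1)$. Let $P_0$ give positive mass exactly to $O_*$, to the sets $[k]$ with $k\ge2$, and to the sets $[s_0n]$ with $n\ge1$. At stage $r$, make two changes.

1. Choose $n$ such that $[s_{r-1}n]$ has mass less than $\eta_r/2$, and put $s_r=s_{r-1}n$. Distribute all of this mass among the sets $[s_rj]$, $j\ge1$, giving each a positive share.
2. Choose $k_r\ge2$, larger than all earlier choices, such that $[k_r]$ has mass less than $\eta_r/2$. Move all of this mass to $[k_{r-1}]$, or to $O_*$ if $r=1$.

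Then $\|P_r-P_{r-1}\|\le\eta_r$. The sets of positive mass cover $Y$ except for $d_{k_r}$, which is thus the unique solution. Choose $\nu_r>\nu_{r-1}$ such that $A_r=\{\operatorname{dist}(x^{\nu_r},d_{k_r})>1/r\}$ has probability at most $2^{-r}$ under $P_r$.

The limit law $P$ gives positive mass exactly to $O_*$, to all $[k]$ with $k\ge2$, and to all $[s_rj]$ with $s_rj\ne s_{r+1}$. Its unique solution is the sequence $x_*$ that extends all the $s_r$. The set $\{d_2,d_3,\dots\}$ is closed in $X$ and does not contain $x_*$. By Lemma 5.2, the distance from $x^{\nu_r}$ to this set tends to $0$ a.s. This contradicts (c). □

**6.4 Example** (comparison of the two tasks).

(a) *On $X=[0,1]$, consider the mappings with $\mathbb E\|S(\xi,x)\|^2<\infty$ for every $x$. One scheme approximates a solution of (1) whenever there is one, but no scheme recovers all the graphs.*

(b) *On an infinite-dimensional separable Banach space, consider the nonempty-valued mappings with $\|S\|\le1$. The plain averages recover all the graphs, but no scheme approximates the solution of every uniquely solvable equation $0\in ES(x)$.*

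(c) *For continuous single-valued equations $\mathbb Ef(\xi,x)=b$ on $[0,1]$ with a unique root, a finite moment of order $p>1$ at the root suffices for one consistent scheme. For suitable $b$, finite first moments at every point do not.*

**Detail.** Part (a) follows from Theorems 4.4 and 5.1. Part (b) follows from Theorem 3.1 and Lemma 6.3. Part (c) follows from Theorem 4.4, and from Lemma 6.2 applied to the class of all laws with finite mean. □

# References

[1] Artstein Z., Vitale R.A., A strong law of large numbers for random compact sets, Ann. Probab., 3 (1975), 879-882.

[2] Artstein Z., Hart S., Law of large numbers for random sets and allocation processes, Math. Oper. Res., 6 (1981), 485-492.

[3] Norkin V.I., Wets R.J-B, On a strong graphical law of large numbers for random semicontinuous mappings, Vestnik S.-Petersburg Univ. Ser. 10, 2013, no. 3, 102-111.

[4] Shapiro A., Xu H., Uniform laws of large numbers for set-valued mappings and subdifferentials of random functions, J. Math. Anal. Appl., 325 (2007), 1390-1399.

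[5] Le T., Graphical stability of set-valued integrals under measure perturbations, arXiv:2607.19035 (2026).

[6] Attouch H., Wets R.J-B, Epigraphical processes: laws of large numbers for random lsc functions, Séminaire d'Analyse Convexe, Montpellier, 1990, 13.1-13.29.

[7] Artstein Z., Wets R.J-B, Consistency of minimizers and the SLLN for stochastic programs, J. Convex Anal., 2 (1995), 1-17.

[8] Salim A., A strong law of large numbers for random monotone operators, arXiv:1910.04405.

[9] Chen X., Shapiro A., Sun H., Convergence analysis of sample average approximation of two-stage stochastic generalized equations, SIAM J. Optim., 29 (2019), 135-161.

[10] Tian L., Royset J.O., Failure of uniform laws of large numbers for subdifferentials and beyond, arXiv:2511.16568 (2025).

[11] Berliocchi H., Lasry J.-M., Intégrandes normales et mesures paramétrées en calcul des variations, Bull. Soc. Math. France, 101 (1973), 129-184.

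[12] Balder E.J., A general approach to lower semicontinuity and lower closure in optimal control theory, SIAM J. Control Optim., 22 (1984), 570-598.

[13] Chung K.L., The strong law of large numbers, Proc. Second Berkeley Symp. Math. Statist. Probab., 1951, 341-352.

[14] Le Cam L., Schwartz L., A necessary and sufficient condition for the existence of consistent estimates, Ann. Math. Statist., 31 (1960), 140-150.

[15] Dembo A., Peres Y., A topological criterion for hypothesis testing, Ann. Statist., 22 (1994), 106-117.

[16] Cover T.M., On determining the irrationality of the mean of a random variable, Ann. Statist., 1 (1973), 862-871.

[17] Arias-Castro E., Candès E.J., Helgason H., Zeitouni O., Searching for a trail of evidence in a maze, Ann. Statist., 36 (2008), 1726-1757.

[18] Kechris A.S., Classical Descriptive Set Theory. Springer, 1995.

[19] Rockafellar R.T., Wets R.J-B, Variational Analysis. Springer, 1998.

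[20] Kallenberg O., Foundations of Modern Probability, 2nd ed. Springer, 2002.

[21] Bertsekas D.P., Shreve S.E., Stochastic Optimal Control: The Discrete Time Case. Academic Press, 1978.

**Summary.** We study what an iid sample reveals about the expectation of a random closed-graph mapping from an uncountable Polish space to $\mathbb R^m$. A strong law holds for every such mapping once a superlinear moment of the selections is recorded. On $\sigma$-compact spaces, it yields a regularized sample average approximation that is consistent for every stochastic generalized equation with a solution certified by an $L^p$ selection, $p>1$. For classes of problems defined by the tails of the selections, and closed under lightening those tails, we find the exact limits of all sampling methods. Graphs can be recovered if and only if the tail class is uniformly integrable. For analytic tail classes, a solution can be recovered if and only if the space is $\sigma$-compact and the class is a countable union of uniformly integrable sets. No method recovers the graph of the expectation for all cone-valued mappings.

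**Keywords:** random set-valued mappings, strong law of large numbers, graphical convergence, stochastic generalized equations, sample average approximation, uniform integrability.
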